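# Root-n Estimation and Efficiency Bounds in Nonlinear Conditional Moment Models with Possibly Severe Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Euclidean parameter $\theta$ of a conditional moment model whose residual may be nonsmooth and nonlinear in an unknown function $h$ of endogenous variables. We prove three results. (1) Under moment, entropy and identification conditions, a derivative-free one-step estimator is root-$n$ consistent with an asymptotically normal $t$-statistic whenever $\theta$ is a differentiable function of the conditional moment function, in a weak norm and with a smooth gradient. No convergence rate for $h$ and no bound on the ill-posedness is assumed. (2) In partially linear quantile instrumental variables (IV) regression with a smooth error density, second-order terms in $h$ enter the tangent set once the degree of ill-posedness exceeds the Sobolev smoothness of $h$. The efficient variance can then be strictly larger than the Ai–Chen formula. (3) The estimator attains the corrected bound, including under severe ill-posedness, if that bound is finite, the efficient instrument is smooth, and some smooth instrument detects the curvature of the model. In a Gaussian location-scale design, the efficient variance is about 32 times the Ai–Chen variance at every quantile other than the median.

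*JEL Classification:* C13; C14; C26

*Keywords:* Nonsmooth residuals; Nonparametric endogeneity; Severe ill-posedness; Tangent cone; Semiparametric efficiency; Partially linear quantile IV regression

## 1 Introduction

Suppose that all that is known about the law $P$ of $Z=(Y',X')'$ is

$$E[\rho(Z,\alpha_0)\mid X]=0\quad\text{for some }\alpha_0=(\theta_0,h_0)\in\mathcal A. \tag{1.1}$$

The residual $\rho$ is a known vector function that may be discontinuous in $\alpha$. The parameter $\theta_0$ is finite dimensional, and the unknown function $h_0$ may depend on the endogenous variables $Y$. Write $m_\alpha(X)=E[\rho(Z,\alpha)|X]$. The leading case in which $m_\alpha$ is nonlinear in $h$ is the partially linear quantile IV model, where $\rho(Z,\alpha)=1\{Y_3\le\theta Y_1+h(Y_2)\}-\gamma$.

Ai and Chen (2003) obtained root-$n$ normality and a variance bound for smooth residuals. Chen and Pouzo (2009), henceforth CP, extended both results to nonsmooth residuals with a penalized sieve minimum distance estimator (their Theorems 3.1 and 4.1). Their proof linearizes $m_\alpha$ in $h$ and controls the error by a convergence rate in a strong norm. In the quantile model this requires $\varsigma>\max\{a+d/2,\,2d\}$, where $\varsigma$ is the smoothness of $h_0$, $d=\dim Y_2$, and $a$ is the degree of ill-posedness. CP point out that the severely ill-posed case is not covered.

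Later work on nonlinear problems also relies on strong-norm rates; see Chen and Pouzo (2015) and Bakhitov (2026). Chen, Pouzo and Powell (2019) compute the bound for average derivatives in quantile IV from the linearized operator. Bennett et al. (2022) dispense with restrictions on ill-posedness for residuals that are linear in $h$.

This paper makes three contributions.

**First**, Theorem 3.1 gives root-$n$ inference in the general model (1.1) without linearizing in $h$. The norm equivalence, link, rate and remainder conditions of CP (their Assumptions 2.9(ii), 2.12, 3.1(iii), 3.2(iii), 3.3, 3.4 and 3.6) are replaced by one qualitative condition: $\theta$ is a differentiable function of $m_\alpha$, with a smooth gradient. We use a different estimator and add a bracketing condition, so the two theorems are not formally nested.

**Second**, Theorem 4.1 gives a variance bound that accounts for paths along which $m_\alpha$ is differentiable although $h$ is not. In the quantile model with a smooth error density, such paths matter as soon as $a>\varsigma>d$. The score for $\theta$ must then be projected off the second derivative in $h$ as well as the first. The Ai–Chen variance remains a lower bound, but it need not be attainable.

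**Third**, Proposition 5.1 shows that our estimator attains the corrected bound, however severe the ill-posedness. This requires positive information, a smooth efficient instrument, and an instrument that detects curvature. There is a version for symmetric analytic errors, in which derivatives of all orders enter. Section 6 gives a Gaussian design in which the Ai–Chen variance is too small by a factor of about 32, and one in which it is finite although no regular estimator exists.

The mechanism is as follows. Add to $h_0$ a fast oscillation of amplitude $n^{-1/4}$. Conditioning on $X$ averages it out, so its linear effect is negligible when $a>\varsigma$. Its square does not average out. It moves $m_\alpha$ by order $n^{-1/2}$, as a local change in $\theta$ does. The oscillation thus acts like the measurement error studied in quantile regression by Chesher (2017) and Hausman et al. (2021).

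Several ingredients come from earlier work. Higher-order orthogonal moments are developed by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024), and Bonhomme et al. (2026). Escanciano and Terschuur (2026) characterize by a projection the least variance within a class of second-order orthogonal moments. Our point is that ill-posedness can make such a variance the bound for *all* regular estimators. Graham and Rotnitzky (2026) show that orthogonality need not imply pathwise differentiability in ill-posed problems. Chen et al. (2014) discuss the failure of linearization for identification, and Chen and Christensen (2018) show that quadratic functionals are irregular under severe ill-posedness. Paths of size $\sqrt t$ are familiar from second-order identification (Rotnitzky et al., 2000; Dovonon and Renault, 2013).

Our estimator penalizes worst-case bias, as in Donoho (1994), Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). It uses an integrated moment norm (Bierens, 1982) and a small training sample (Bickel, 1982).

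Section 2 defines the estimator. Sections 3 and 4 treat normality and efficiency, Section 5 the quantile model, and Section 6 the Gaussian design. The appendix contains the proofs.

**Notation.** We write $Qf=\int f\,dQ$, $\rho_\alpha=\rho(\cdot,\alpha)$, $\rho_0=\rho_{\alpha_0}$ and $\Sigma_0(X)=E[\rho_0\rho_0'|X]$. Also $\langle g,m\rangle=E[g(X)'m(X)]$ and $\sigma^2(g)=E[(g(X)'\rho_0)^2]$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. Constants $C$ and $c_0>0$ may change between lines. Suprema and selections are assumed measurable. The target is $\lambda'\theta_0$ for a fixed $\lambda\neq0$.

## 2 The estimator

### 2.1 Instruments and basic assumptions

Fix real functions $p_j(x)$ with $|p_j|\le1$, and weights $\kappa_j>0$ with $\sum_j\kappa_j\le1$. Cosines with polynomially decaying weights are a typical choice. Let $\mathcal K$ be the space of instruments $g=\sum_j\sqrt{\kappa_j}\,\beta_jp_j$, with $\beta_j\in\mathbb R^{\dim\rho}$ and $\sum_j|\beta_j|^2<\infty$. Let $\|g\|_{\mathcal K}^2$ be the least value of $\sum_j|\beta_j|^2$ over such representations. Then $\sup_x|g(x)|\le\|g\|_{\mathcal K}$. We call the elements of $\mathcal K$ *smooth*.

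For a signed measure $Q$, define

$$\|Qf\|_w=\Big(\sum_j\kappa_j|Q[p_jf]|^2\Big)^{1/2}=\sup_{\|g\|_{\mathcal K}\le1}Q[g'f].$$

Put $\|m_\alpha\|_w=\|P\rho_\alpha\|_w\le\|m_\alpha\|_2$ and $\mathcal A(r)=\{\alpha\in\mathcal A:\|m_\alpha\|_w\le r\}$.

**Assumption 2.1.** (i) $Z_1,\dots,Z_n$ are i.i.d., (1.1) holds, and $\theta$ is bounded on $\mathcal A$. (ii) $|\rho_\alpha|\le\bar\rho$ on $\mathcal A$, with $E[\bar\rho^4|X]\le C$, and the eigenvalues of $\Sigma_0(X)$ are at least $c_0$. (iii) For $\theta$ near $\theta_0$, $(\theta,h_0)\in\mathcal A$ and $\|m_{(\theta,h_0)}\|_2\le C|\theta-\theta_0|$.

**Assumption 2.2.** $\delta(r)\equiv\sup_{\alpha\in\mathcal A(r)}\|\rho_\alpha-\rho_0\|_2\to0$ as $r\downarrow0$.

This is identification with no rate. It holds if $\mathcal A$ is compact, $\alpha\mapsto\rho_\alpha$ is $L^2$-continuous, $\alpha_0$ is the only solution of (1.1), and the $p_j$ span a dense subspace of $L^2(P_X)$.

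Let $N_{[\,]}(\epsilon)$ be the largest $L^2(P)$ bracketing number among the coordinates of $\{\rho_\alpha:\alpha\in\mathcal A\}$.

**Assumption 2.3.** $J(\delta)\equiv\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$ for $\delta>0$.

### 2.2 Construction

Given $\mathcal K$, there is one tuning sequence $M=M_n\to\infty$. Put $N=\lceil n/M\rceil$ and $r_n=M/\sqrt N$. Let $P_N$ be the empirical measure of the first $N$ observations, and $\bar P$ that of the other $n-N$.

*Step 1.* Take any $\tilde\alpha=(\tilde\theta,\tilde h)$ in

$$\hat{\mathcal A}=\{\alpha\in\mathcal A:\|P_N\rho_\alpha\|_w\le r_n\},$$

for example a minimum distance estimator. If the set is empty, define the estimator arbitrarily.

*Step 2.* Measure the worst-case bias of an instrument by

$$\hat B(g)=\sup_{\alpha\in\hat{\mathcal A}}\big|\lambda'(\theta-\tilde\theta)-P_N[g'(\rho_\alpha-\rho_{\tilde\alpha})]\big|.$$

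Let $\hat g$ minimize, to within $1/M$, the convex criterion

$$P_N[(g'\rho_{\tilde\alpha})^2]+M\sqrt n\,\hat B(g)\quad\text{over }\|g\|_{\mathcal K}\le M. \tag{2.1}$$

*Step 3.* Set

$$\hat\theta_\lambda=\lambda'\tilde\theta-\bar P[\hat g'\rho_{\tilde\alpha}],\qquad \hat\sigma^2=P_N[(\hat g'\rho_{\tilde\alpha})^2].$$

No density or derivative is estimated.

## 3 Asymptotic Normality

Define $R(g,\alpha)=\lambda'(\theta-\theta_0)-\langle g,m_\alpha\rangle$. Let $\omega_g(r)$ be the least $\eta\in[0,\infty]$ such that $|R(g,\alpha)|\le\eta\|m_\alpha\|_w$ on $\mathcal A(r)$. Call $g\in\mathcal K$ a *gradient* if $\omega_g(r)\to0$ as $r\downarrow0$, that is, if

$$\lambda'(\theta-\theta_0)=\langle g,m_\alpha\rangle+o(\|m_\alpha\|_w)\quad\text{as }\|m_\alpha\|_w\to0. \tag{3.1}$$

Gradients are usually not unique. Condition (3.1) does not require $m_\alpha$ to be close to its linearization in $h$.

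**Assumption 3.1.** There are gradients $g_1,g_2,\dots$ with $\sigma^2(g_l)\to\bar\sigma^2<\infty$.

If one gradient exists, we may take $\bar\sigma^2$ to be the infimum of $\sigma^2(g)$ over all gradients.

**Assumption 3.2.** $M\to\infty$; $M^3J(\delta_n)\to0$, where $\delta_n=\max\{\delta(2r_n),N^{-1/6}\}$; and $M^3\omega_{g_l}(2r_n)\to0$ for each $l$.

This restricts only the tuning. Each quantity above is nondecreasing in $M$, and tends to zero as $n\to\infty$ for fixed $M$. By a diagonal argument, every sufficiently slowly diverging $M_n$ satisfies the assumption. If $J$, $\delta$ and each $\omega_{g_l}$ are bounded near zero by positive powers of their arguments, $M=\log n$ satisfies it.

**Theorem 3.1.** *Let Assumptions 2.1–2.3, 3.1 and 3.2 hold. Then*

$$\hat\theta_\lambda-\lambda'\theta_0=-\bar P[\hat g'\rho_0]+o_P(n^{-1/2}),\qquad \frac{\sqrt n(\hat\theta_\lambda-\lambda'\theta_0)}{\hat\sigma}\Rightarrow \mathrm N(0,1),$$

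*and $c_0-o_P(1)\le\hat\sigma^2\le\bar\sigma^2+o_P(1)$.*

**Remark 3.1.** Noncompact parameter spaces can be exhausted by sets $\mathcal A_1\subset\mathcal A_2\subset\cdots$, such as sublevel sets of a penalty. Suppose Assumptions 2.1–2.3 and 3.1 hold on each set, with the same $\bar\sigma$. A further diagonal argument gives $L_n\to\infty$ and $M_n\to\infty$ for which the estimator computed on $\mathcal A_{L_n}$ has a normal $t$-statistic and $\hat\sigma^2\le\bar\sigma^2+o_P(1)$.

## 4 Semiparametric Efficiency

A *path* is a family $(P_t,\alpha_t)_{t\ge0}$ starting at $(P,\alpha_0)$ with the following properties: $\alpha_t\in\mathcal A$ satisfies (1.1) under $P_t$; $P_t$ is differentiable in quadratic mean at $t=0$; and $\sup_tP_t\bar\rho^2<\infty$. Paths are not required to keep $\alpha_t$ point identified. An estimator $\bar\theta_n$ of $\lambda'\theta$ is *regular* if $\sqrt n(\bar\theta_n-\lambda'\theta_{1/\sqrt n})$ has the same limit law under $P_{1/\sqrt n}$ along every path.

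Call $(\tau,c)$ a *direction* if there are $\alpha_t\in\mathcal A$ such that, as $t\downarrow0$,

$$\frac{\theta_t-\theta_0}t\to\tau,\qquad\Big\|\frac{m_{\alpha_t}}t-c\Big\|_2\to0,\qquad\operatorname*{ess\,sup}E[|\rho_{\alpha_t}-\rho_0|^2\mid X]\to0. \tag{4.1}$$

For a convex cone $\mathcal T$ of directions, put

$$\sigma_{\mathcal T}^2=\sup_{(\tau,c)\in\operatorname{span}\mathcal T}\frac{(\lambda'\tau)^2}{E[c'\Sigma_0^{-1}c]},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The Ai–Chen variance arises from the directions of straight lines $\alpha_0+tv$. Definition (4.1) also allows $(h_t-h_0)/t$ to diverge.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mathcal T$ be a convex cone of directions.*

*(1) If $\sigma_{\mathcal T}=\infty$, no regular estimator exists. If $\sigma_{\mathcal T}<\infty$, the limit law of every regular estimator has variance at least $\sigma_{\mathcal T}^2$, and for every estimator $\bar\theta_n$ and every $L>0$,*

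$$\sup_I\liminf_{n}\max_{I}E_{P_{1/\sqrt n}}\min\{n(\bar\theta_n-\lambda'\theta_{1/\sqrt n})^2,L\}\ \ge\ \int\min\{u^2,L\}\,d\mathrm N(0,\sigma_{\mathcal T}^2)(u),$$

*where $I$ ranges over finite sets of paths.*

*(2) Under the assumptions of Theorem 3.1, $\sigma_{\mathcal T}\le\bar\sigma$. If equality holds, then $\hat\theta_\lambda$ is regular and, for a fixed $g_*$ with $\sigma(g_*)=\bar\sigma$,*

$$\sqrt n(\hat\theta_\lambda-\lambda'\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^ng_*(X_i)'\rho_0(Z_i)+o_P(1)\Rightarrow \mathrm N(0,\bar\sigma^2).$$

*In that case $\bar\sigma^2$ is the efficiency bound of model (1.1) at $P$.*

When part (2) applies to each coordinate of $\theta$, the expansions also give joint normality.

## 5 A Partially Linear Quantile IV Example

Let $\theta_0$ be scalar, $\lambda=1$, $\hat\theta=\hat\theta_\lambda$, and

$$Y_3=\theta_0Y_1+h_0(Y_2)+U,\qquad \Pr(U\le0\mid X)=\gamma\in(0,1).$$

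Put $W=(Y_1,Y_2,X)$ and $F(u|W)=\Pr(U\le u|W)$. Let $F^{(j)}$ denote the $j$-th derivative in $u$.

**Condition 5.1.** (i) The data are i.i.d. and $Y_1$ is bounded. $Y_2\in[0,1]^d$ has a Lebesgue density given $X$, and its marginal density is bounded and bounded away from zero. (ii) $F(\cdot|W)$ has a uniformly bounded density. For some $u_0>0$, each $F^{(j)}(u|W)$ exists and is bounded uniformly in $|u|\le u_0$ and $W$. (iii) $\mathcal A=\Theta\times\mathcal H$, where $\Theta$ is a compact interval, $\mathcal H$ is a closed ball of the Sobolev space $W_2^\varsigma([0,1]^d)$ with $\varsigma>d$, and $\alpha_0$ is an interior point. (iv) $\alpha_0$ is the only solution of (1.1) in $\mathcal A$, and the $p_j$ span a dense subspace of $L^2(P_X)$.

Define

$$T_\theta=E[F^{(1)}(0|W)Y_1|X],\qquad T_jw=E[F^{(j)}(0|W)w(Y_2)|X].$$

The adjoint of $T_j$ is $T_j^*g=E[F^{(j)}(0|W)g(X)|Y_2]$. For $k\in\{1,2,\dots,\infty\}$, let $D_k$ be the residual from projecting $T_\theta$ on the closed span of the ranges of all $T_j$ with $j\le k$. Put

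$$V_k=\frac{E[D_k^2]}{\gamma(1-\gamma)},\qquad q=\min\{j\text{ even}:T_j\ne0\},$$

with $q=\infty$ if there is no such $j$.

The sequence $V_k$ decreases to $V_\infty$. Its first term $V_1$ is the information in equation (5.2) of CP, and $V_2<V_1$ unless $T_2^*D_1=0$. Usually $q=2$. At the median of an error that is symmetric given $W$, $q=\infty$.

The next three conditions refer to a given $k$. Write $\|w\|_{(s)}^2=\int(1+|z|^2)^s|\hat w(z)|^2dz$, where $\hat w$ is the Fourier transform.

**Condition 5.2.** For some $a>(k-1)\varsigma$, $\|T_jw\|_2\le C\|w\|_{(-a)}$ for all odd $j<k$ and all $w\in C_c^\infty((0,1)^d)$. For $k=\infty$, this holds with every finite $k$.

For $k=1$ the condition is empty. For $k=2$ it says that $T_1$ has degree of ill-posedness greater than $\varsigma$. It holds for every $k$ if the kernels of the $T_j$ have bounded derivatives of all orders in $y_2$.

**Condition 5.3.** $V_k>0$, and $D_k$ is an $L^2$ limit of functions $g\in\mathcal K$ with $T_j^*g=0$ for all $j\le k$.

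It suffices that $0\ne D_k\in\mathcal K$.

**Condition 5.4.** One of the following holds.

(a) $k=q<\infty$, and some $g^\circ\in\mathcal K$ satisfies $T_j^*g^\circ=0$ for $j<q$ and $T_q^*g^\circ\ge c_0$.

(b) $k=\infty$, $|F^{(j)}(0|W)|\le Cj!\,u_0^{-j}$ for all $j$, and $F(\cdot|W)$ equals its Taylor series on $|u|<u_0$.

(c) $k<\infty$, and $E|h(Y_2)-h_0(Y_2)|^{k+1}=o(\|m_\alpha\|_w)$ as $\|m_\alpha\|_w\to0$.

When $q=2$, the instrument $g^\circ$ in (a) detects curvature: it does not respond to $h-h_0$ at first order, but it does respond to $(h-h_0)^2$. Neither (a) nor (b) limits the ill-posedness.

**Proposition 5.1.** *Let Condition 5.1 hold.*

*(1) If $k\le q$ and Condition 5.2 holds, there is a convex cone of directions with $\sigma_{\mathcal T}^2=V_k^{-1}$. In particular, no regular estimator exists if $V_k=0$.*

*(2) If Conditions 5.3 and 5.4 hold, Assumptions 2.1–2.3 and 3.1 hold with $\bar\sigma^2=V_k^{-1}$. Under 5.4(a), Assumption 3.2 holds with $M=\log n$.*

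*(3) If the hypotheses of (1) and (2) hold and $M$ satisfies Assumption 3.2, then $\hat\theta$ is regular,*

$$\sqrt n(\hat\theta-\theta_0)\Rightarrow \mathrm N(0,V_k^{-1}),$$

*and $V_k^{-1}$ is the semiparametric efficiency bound.*

**Remark 5.1.** The mildly ill-posed case of CP corresponds to $k=1$ and 5.4(c). Let the $p_j$ be an orthonormal basis of $L^2(P_X)$ times a common constant, and let $\kappa_j\asymp j^{-2s}$ with $s>1/2$. Suppose that near $\alpha_0$

$$\sum_{j>K}\langle m_\alpha,p_j\rangle^2\le CK^{-2(\varsigma+a)/d},\qquad\|h-h_0\|_2\le C\|m_\alpha\|_2^{\varsigma/(\varsigma+a)}.$$

These are approximation and stability bounds of the kind behind CP's Remark 2.2. The first gives $\|m_\alpha\|_2\le CK^s\|m_\alpha\|_w+CK^{-(\varsigma+a)/d}$. Optimizing over $K$ and using the second gives $\|h-h_0\|_2\le C\|m_\alpha\|_w^{\varsigma/(\varsigma+a+sd)}$.

Hence 5.4(c) holds if $\varsigma>a+sd$. Under Condition 5.3 and with $s$ near $1/2$, we recover the variance $V_1^{-1}$ for $\varsigma>\max\{a+d/2,d\}$. The estimator is not told $k$: the same criterion (2.1) selects $V_1^{-1}$ here and $V_q^{-1}$ under Conditions 5.2, 5.3 and 5.4(a).

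## 6 A Gaussian Illustration

Let $X_1,X_2$ be independent and uniform on $[0,1]$. Let $(e,v)$ be independent of $X$ and bivariate normal, with standard margins and correlation $\vartheta\in(-1,1)$. With $z=\Phi^{-1}(\gamma)$, set

$$Y_1=X_1,\qquad Y_2=(X_2+v)\bmod1,\qquad U=(1+X_1)(e-z).$$

Take $\mathcal A$ as in Condition 5.1(iii), with any $\varsigma>1$. For $\ell\in\{0,1,\dots\}^2$, use $p_\ell(x)=\cos(\pi\ell_1x_1)\cos(\pi\ell_2x_2)$ and $\kappa_\ell\propto(1+|\ell|^2)^{-5/4}$.

**Proposition 6.1.** *In this design $T_1$ is injective and severely ill-posed, and*

$$V_1=\frac{\Phi'(z)^2}{\gamma(1-\gamma)}\{1-2(\ln2)^2\}>0.$$

*(1) If $\gamma\ne1/2$, the efficiency bound is $V_2^{-1}$, and $\hat\theta$ with $M=\log n$ attains it. Moreover*

$$\frac{V_2^{-1}}{V_1^{-1}}=\frac{1-2(\ln2)^2}{72\ln2-56(\ln2)^2-23}\approx31.8.$$

*(2) If $\gamma=1/2$ and $\vartheta=0$, no regular estimator of $\theta_0$ exists.*

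## 7 Conclusion

Root-$n$ inference in nonlinear conditional moment models is possible without a convergence rate for $h$, provided $\theta$ is a smooth function of the conditional moment function. In quantile IV regression this covers severely ill-posed designs, where the efficient variance can differ from the one given by linearization.

Some limitations remain. For $a\le\varsigma\le a+d/2$, and for $q<\infty$ without a curvature-detecting instrument, our upper and lower bounds need not match. The results hold at a fixed $P$ and along paths through it, not uniformly over the model. We make no optimality claim for $\tilde h$. Evaluating $\hat B$ requires a nonconvex search, and we have not studied computation or finite-sample performance.

## A Mathematical Appendix

Define $\Xi=\sup_{\alpha\in\mathcal A(2r_n)}\|(P_N-P)(\rho_\alpha-\rho_0)\|_w$. Since $J(\delta)\ge\delta$, Assumption 3.2 gives $M^3\delta_n\to0$ and $M^{18}=o(N)$.

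**Lemma A.1.** *Under the assumptions of Theorem 3.1:*

*(1) $\sup_{\mathcal A}\|(P_N-P)\rho_\alpha\|_w=O_P(N^{-1/2})$ and $\Xi=O_P(N^{-1/2}J(\delta_n))$.*

*(2) $\{P_N(g'\rho_\alpha)^2\}^{1/2}-\sigma(g)=o_P(1)$, uniformly over $\alpha\in\mathcal A(2r_n)$ and $\|g\|_{\mathcal K}\le M$.*

**Proof of Lemma A.1.** Let $\mathcal F$ be a class with envelope $2\bar\rho$, bracketing numbers at most $N_{[\,]}$, and $L^2$ norms at most $\delta\in[N^{-1/6},C]$. Put $G=\sqrt N\sup_{\mathcal F}|(P_N-P)f|$.

Lemma 19.34 of van der Vaart (1998) gives

$$EG\le CJ(\delta)+C\sqrt N\,E[\bar\rho\,1\{2\bar\rho>\sqrt Na_\delta\}],\qquad a_\delta=\frac{\delta}{\sqrt{1+\log N_{[\,]}(\delta)}}\ge\frac{\delta^2}{J(\delta)}.$$

By the fourth-moment bound, the last term is at most $CJ(\delta)^3/(N\delta^6)\le CJ(\delta)$. Theorem 2.14.5 of van der Vaart and Wellner (1996) gives $(EG^4)^{1/4}\le C\,EG+CN^{-1/4}(E\bar\rho^4)^{1/4}$. Hence

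$$EG^2\le CJ(\delta)^2. \tag{A.1}$$

Multiplying by $p_j$ does not widen brackets. Apply (A.1) to each coordinate of $p_j(\rho_\alpha-\rho_0)$ and sum with weights $\kappa_j$. Taking $\delta=\delta_n$ bounds $\Xi$. Taking $\delta$ constant, and using $E\|P_N\rho_0\|_w^2\le C/N$, gives the other claim in (1).

Absolute values do not widen brackets either, so $\sup_{\mathcal A(2r_n)}P_N|\rho_\alpha-\rho_0|=O_P(\delta_n)$. Hölder's inequality $P_N|f|^2\le(P_N|f|)^{2/3}(P_N|f|^4)^{1/3}$ then gives, uniformly,

$$\{P_N(g'(\rho_\alpha-\rho_0))^2\}^{1/2}=O_P(M\delta_n^{1/3})=o_P(1).$$

Finally, let $\psi=(\sqrt{\kappa_j}p_j\rho_0)_j$, a square-summable sequence with norm at most $\bar\rho$. Then

$$|(P_N-P)(g'\rho_0)^2|\le M^2\|(P_N-P)\psi\otimes\psi\|_{HS}=O_P(M^2N^{-1/2}),$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. This proves (2). *Q.E.D.*

**Proof of Theorem 3.1.** In expressions involving $P$, $R$ or $\sigma(\cdot)$, the estimates $\hat g$ and $\tilde\alpha$ are held fixed.

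STEP 1. Since $N^{-1/2}=r_n/M$, Lemma A.1(1) shows that with probability approaching one

$$\mathcal A(r_n/2)\subset\hat{\mathcal A}\subset\mathcal A(2r_n). \tag{A.2}$$

We work on this event. For $\alpha\in\hat{\mathcal A}$, the quantity inside the absolute value in $\hat B(g)$ differs from $R(g,\alpha)-R(g,\tilde\alpha)$ by at most $2\|g\|_{\mathcal K}\Xi$. Also $\alpha_0\in\hat{\mathcal A}$ and $R(g,\alpha_0)=0$. Therefore

$$\hat B(g)\le4r_n\omega_g(2r_n)+2\|g\|_{\mathcal K}\Xi,\qquad \sup_{\hat{\mathcal A}}|R(g,\alpha)|\le2\hat B(g)+4\|g\|_{\mathcal K}\Xi. \tag{A.3}$$

Because $n\le MN$, we have $M\sqrt n\,r_n\le M^{5/2}$ and $M\sqrt n\,\Xi=O_P(M^{3/2}J(\delta_n))=o_P(1)$.

STEP 2. Fix $l$. Eventually $g_l$ is feasible in (2.1), and (A.3) gives $M\sqrt n\hat B(g_l)=o_P(1)$. By Lemma A.1(2),

$$\hat\sigma^2+M\sqrt n\,\hat B(\hat g)\le\sigma^2(g_l)+o_P(1).$$

As $l$ is arbitrary, $\hat\sigma^2\le\bar\sigma^2+o_P(1)$ and $\sqrt n\hat B(\hat g)=O_P(1/M)$. Also $\hat\sigma-\sigma(\hat g)=o_P(1)$. The second inequality in (A.3) now yields

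$$\sup_{\alpha\in\hat{\mathcal A}}|R(\hat g,\alpha)|=o_P(n^{-1/2}). \tag{A.4}$$

STEP 3. By Assumption 2.1(iii), $(\theta_0+\lambda/\sqrt n,h_0)$ eventually lies in $\mathcal A(r_n/2)$. At this point (A.4) gives $|\lambda|^2\le C|\lambda|\,\|\hat g\|_2+o_P(1)$. Hence $\sigma(\hat g)$ and $\hat\sigma$ are bounded away from zero with probability approaching one.

STEP 4. By construction,

$$\hat\theta_\lambda-\lambda'\theta_0=R(\hat g,\tilde\alpha)-\bar P[\hat g'\rho_0]-(\bar P-P)[\hat g'(\rho_{\tilde\alpha}-\rho_0)].$$

The first term is $o_P(n^{-1/2})$ by (A.4). Given the first $N$ observations, the last term has mean zero and variance at most $M^2\delta_n^2/(n-N)=o(1/n)$. This proves the expansion.

Given the same observations, $\bar P[\hat g'\rho_0]$ is an average of i.i.d. centered variables with variance $\sigma^2(\hat g)$ and third absolute moment at most $CM^3$. Since $M^3/\sqrt n\to0$ and $N/n\to0$, the Berry–Esseen theorem completes the proof. *Q.E.D.*

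**Proof of Theorem 4.1.** *Part (1).* Fix a small $\eta>0$. Choose a bounded vector function $b(Z)$ with $E[b|X]=0$ and $E[|b-\rho_0|^2|X]\le\eta^2$. Truncating and recentering $\rho_0$ gives such a function.

For a direction $(\tau,c)$ with parameters $\alpha_t$, put $\Gamma_t=E[\rho_{\alpha_t}b'|X]$. By (4.1), uniformly in $X$, we have $m_{\alpha_t}\to0$ and $\Gamma_t\to\Gamma\equiv E[\rho_0b'|X]=\Sigma_0+O(\eta)$. For small $t$,

$$dP_t=(1-b'\Gamma_t^{-1}m_{\alpha_t})\,dP \tag{A.5}$$

therefore defines a probability measure. It has the same marginal law of $X$ as $P$, and

$$E_{P_t}[\rho_{\alpha_t}|X]=m_{\alpha_t}-\Gamma_t\Gamma_t^{-1}m_{\alpha_t}=0.$$

The density ratio tends uniformly to one, and its difference quotient converges in $L^2(P)$ to $s_c=-b'\Gamma^{-1}c$. Thus $(P_t,\alpha_t)$ is a path with score $s_c$. The scores form a convex cone, and uniformly in $c$,

$$Ps_c^2=(1+O(\eta))E[c'\Sigma_0^{-1}c].$$

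Suppose $\sigma_{\mathcal T}<\infty$. Then $s_c\mapsto\lambda'\tau$ is a well-defined linear functional on the span of these scores, with norm $(1+O(\eta))\sigma_{\mathcal T}$. We apply Theorems 25.20 and 25.21 of van der Vaart (1998). For a parameter that is differentiable relative to a convex cone of scores, they state that the centered normal law with variance equal to the squared norm of the derivative is a convolution factor of every regular limit, and bounds the local minimax risk for subconvex losses. They use the parameter only through its derivatives along the paths. Letting $\eta\to0$ gives both bounds.

Suppose $\sigma_{\mathcal T}=\infty$ and $\bar\theta_n$ is regular. Choose $L$ so that, along every path, $\sqrt n|\bar\theta_n-\lambda'\theta_{1/\sqrt n}|\le L$ has limiting probability at least $0.9$. Since $\operatorname{span}\mathcal T=\mathcal T-\mathcal T$, there are two directions in $\mathcal T$ whose difference $(\tau,c)$ has $Ps_c^2\le1/4$ and $|\lambda'\tau|>2L$.

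Along their paths, $n$ times the squared Hellinger distance between the two laws at $t=n^{-1/2}$ tends to $Ps_c^2/4$. The total variation distance between the two product laws is therefore at most $1/4+o(1)$. But the two events above are eventually disjoint, so this distance is at least $0.8-o(1)$. This is a contradiction.

*Part (2).* Along a direction, $\|m_{\alpha_t}\|_w=O(t)$. So (3.1) gives $\lambda'\tau=\langle g_l,c\rangle$ on $\operatorname{span}\mathcal T$, and $\sigma_{\mathcal T}\le\bar\sigma$ by Cauchy–Schwarz.

By the Riesz theorem there is $c_*$, in the closure of the second components of $\operatorname{span}\mathcal T$, such that $g_*=\Sigma_0^{-1}c_*$ satisfies $\lambda'\tau=\langle g_*,c\rangle$ and $\sigma(g_*)=\sigma_{\mathcal T}$. For any $g$,

$$\sigma^2(g-g_*)=\sigma^2(g)-\sigma_{\mathcal T}^2-2\langle g-g_*,c_*\rangle. \tag{A.6}$$

Now let $\sigma_{\mathcal T}=\bar\sigma$. The last term of (A.6) vanishes for $g=g_l$, so $g_l\to g_*$ in $L^2$.

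For a direction in $\mathcal T$, the point $\alpha_{1/\sqrt n}$ eventually lies in $\mathcal A(r_n/2)$. By (A.2), (A.4) and $\|\hat g\|_2=O_P(1)$, we get $\langle\hat g-g_*,c\rangle=o_P(1)$. This extends to $c_*$ by linearity and approximation. Then (A.6) gives $\sigma(\hat g-g_*)=o_P(1)$. The stated expansion follows from Theorem 3.1, conditional Chebyshev, and $N/n\to0$.

It remains to prove regularity along an arbitrary path, with score $s$ and densities $f_t$. Uniformly over $|\psi|\le\bar\rho$,

$$P_t\psi-P\psi=tP[\psi s]+o(t). \tag{A.7}$$

To see this, factor $f_t-f_0$ as $(\sqrt{f_t}-\sqrt{f_0})(\sqrt{f_t}+\sqrt{f_0})$ and use differentiability in quadratic mean. The error is at most $o(t)+t\int\bar\rho|s|\sqrt{f_0}\,|\sqrt{f_t}-\sqrt{f_0}|$. The integral tends to zero, by splitting at a large level of $|s|$ and applying Cauchy–Schwarz.

Apply (A.7) to $\psi=g'\rho_{\alpha_t}$ with $\|g\|_{\mathcal K}\le1$, for which $P_t\psi=0$. This gives $\langle g,m_{\alpha_t}\rangle=-tP[g'\rho_{\alpha_t}s]+o(t)$ uniformly in $g$. Hence $\|m_{\alpha_t}\|_w=O(t)$, and $\|\rho_{\alpha_t}-\rho_0\|_2\to0$ by Assumption 2.2. By (3.1), $\lambda'(\theta_t-\theta_0)/t\to-P[g_l'\rho_0s]$ for every $l$. The limit therefore equals $-P[g_*'\rho_0s]$, and Le Cam's third lemma gives regularity. *Q.E.D.*

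**Lemma A.2.** *For every integer $l\ge1$ and open interval $I\subset(0,1)$, there is $\xi\in C_c^\infty(I)$ with $\int\xi^j=0$ for odd $j<l$ and $\int\xi^l=l!$.*

**Proof of Lemma A.2.** By rescaling, it suffices to make the last integral positive. For even $l$, take $\xi\neq0$ antisymmetric about the midpoint of $I$.

For odd $l$, solve $\sum_{i=1}^{(l+1)/2}z_i\,i^j=1\{j=l\}$ for $j=1,3,\dots,l$. This is a nonsingular Vandermonde system in the numbers $i^2$. Let $\chi\ge0$ be a nonzero smooth bump. For small $\eta$, let $\xi(u)$ be the sum, over $z_i\ne0$, of disjointly supported bumps $\operatorname{sign}(z_i)\,i\,\chi((u-u_i)/(\eta|z_i|))$ in $I$. For odd $j$, $\int\xi^j=\eta(\int\chi^j)\sum_iz_i\,i^j$, as required. *Q.E.D.*

**Proof of Proposition 5.1.** Put $\Delta=h-h_0$ and $\varepsilon=|\theta-\theta_0|+\|\Delta\|_\infty$. The density bound gives $E[|\rho_\alpha-\rho_0|^2|X]\le C\varepsilon$, and Assumption 2.1 is immediate.

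The set $\mathcal A$ is compact in the sup norm, with entropy at most $C\eta^{-d/\varsigma}$ at radius $\eta$ (Birman and Solomjak, 1967). Shifting the threshold of the indicator by $\pm C\eta$ gives brackets of size $C\sqrt\eta$. Thus $J(\delta)\le C\delta^{1-d/\varsigma}$ for $\delta\le1$. Compactness and Condition 5.1(iv) give $\varepsilon\to0$ as $\|m_\alpha\|_w\to0$. Assumptions 2.2 and 2.3 follow.

For small $\varepsilon$,

$$F((\theta-\theta_0)Y_1+\Delta|W)-F(\Delta|W)=(\theta-\theta_0)Y_1F^{(1)}(0|W)+O(\varepsilon|\theta-\theta_0|).$$

Expanding $F(\Delta|W)$ at zero gives, for finite $k$ and uniformly in $X$,

$$m_\alpha=(\theta-\theta_0)T_\theta+\sum_{j=1}^k\frac{T_j[\Delta^j]}{j!}+O\big(\varepsilon|\theta-\theta_0|+E[|\Delta|^{k+1}|X]\big). \tag{A.8}$$

Under 5.4(b), (A.8) holds with $k=\infty$, a uniformly convergent series, and no term in $|\Delta|^{k+1}$.

*Part (1).* First let $k$ be finite. Let $\mathcal S$ be the set of $j\le k$ that are odd or equal to $q$. Since $k\le q$, $T_j=0$ for the remaining $j\le k$. Let $\mathcal T_k$ consist of all pairs

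$$\Big(\tau,\ \tau T_\theta+\sum_{i=1}^{I}T_{k_i}[\phi_i^{k_i}]\Big),\qquad\tau\in\mathbb R,\quad I<\infty,\quad k_i\in\mathcal S,\quad\phi_i\in C_c^\infty((0,1)^d).$$

This is a convex cone. We show that each of its elements is a direction.

By Lemma A.2, choose smooth 1-periodic functions $\xi_i$ with disjoint supports and with the stated moments for $l=k_i$. Since $a>(k-1)\varsigma$, we can choose $\mu$ with

$$\frac{k-1}{ka}<\mu<\frac1{k\varsigma}.$$

Put $\nu=t^{-\mu}$, $\theta_t=\theta_0+t\tau$ and $h_t=h_0+\Delta_t$, where

$$\Delta_t(y)=\sum_it^{1/k_i}\phi_i(y)\,\xi_i(\nu y^{(1)})$$

and $y^{(1)}$ is the first coordinate of $y$.

For $\phi\in C_c^\infty$ and real $s$, Peetre's inequality gives $\|\phi(y)e^{\mathrm i\omega y^{(1)}}\|_{(s)}\le C(1+|\omega|)^s$. Expanding a smooth periodic $\xi$ in its Fourier series, we obtain

$$\|\phi\,\xi(\nu\,\cdot)\|_{(\varsigma)}\le C\nu^\varsigma,\qquad \|\phi\,\xi(\nu\,\cdot)\|_{(-a)}\le C\nu^{-a}\ \text{ if }\int_0^1\xi=0. \tag{A.9}$$

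The first bound gives $\|\Delta_t\|_{(\varsigma)}\le Ct^{1/k-\mu\varsigma}\to0$. So $\alpha_t\in\mathcal A$ for small $t$. Also $\varepsilon=O(t^{1/k})$, so the third requirement in (4.1) holds and the remainder in (A.8) is $o(t)$.

The supports are disjoint, so $\Delta_t^j=\sum_it^{j/k_i}\phi_i^j\xi_i^j(\nu\,\cdot)$. Consider the contribution of the pair $(i,j)$ to (A.8).

- If $j>k_i$, it is $O(t^{j/k_i})=o(t)$.
- If $j<k_i$ is even, it is zero, because $j<q$.
- If $j<k_i$ is odd, $\xi_i^j$ has mean zero. By Condition 5.2 and (A.9), its $L^2$ norm is $O(t^{1/k_i+\mu a})=o(t)$.
- If $j=k_i$, it is $t\{T_{k_i}[\phi_i^{k_i}]+o(1)\}$ in $L^2$. Indeed, $Y_2$ has a density given $X$, so the Riemann–Lebesgue lemma for periodic functions gives convergence at each $X$. Bounded convergence gives it in $L^2$.

This proves (4.1).

The powers $\phi^l$ span $C_c^\infty$. Indeed, if $\psi=1$ on the support of $\phi$, the coefficient of $x$ in $(\psi+x\phi)^l$ is $l\phi$. Hence $\operatorname{span}\mathcal T_k$ consists of all $(\tau,\tau T_\theta+\sum_{j\le k}T_jw_j)$ with $w_j\in C_c^\infty$. These functions are dense in $L^2(P_{Y_2})$, and the $T_j$ are bounded. Therefore $\sigma_{\mathcal T_k}^2=\gamma(1-\gamma)/E[D_k^2]=V_k^{-1}$. For $k=\infty$, use the union of the increasing cones $\mathcal T_k$.

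In (A.5) one may take $b$ to be a smooth function of $U$, centered given $X$. The lower bound thus does not rely on alternatives whose density is discontinuous in $Y_3$.

*Part (2).* We have $\langle D_k,T_\theta\rangle=E[D_k^2]>0$. Normalizing the functions in Condition 5.3 gives $g_l\in\mathcal K$ with

$$\langle g_l,T_\theta\rangle=1,\qquad T_j^*g_l=0\ \ (j\le k),\qquad\sigma^2(g_l)\to V_k^{-1}.$$

Fix one such $g$. Put $H=E|\Delta|^{k+1}$, or $H=0$ under (b). By (A.8),

$$|R(g,\alpha)|\le C(\varepsilon|\theta-\theta_0|+H). \tag{A.10}$$

Since $|\theta-\theta_0|\le|R(g,\alpha)|+\|g\|_{\mathcal K}\|m_\alpha\|_w$, for small $\varepsilon$ we get

$$|\theta-\theta_0|\le C(\|m_\alpha\|_w+H). \tag{A.11}$$

Under (b) or (c), $H=o(\|m_\alpha\|_w)$, and these two bounds show that $g$ is a gradient.

Under (a), $q$ is even and $H\le\varepsilon E\Delta^q$. Taking the inner product of (A.8) with $g^\circ$ gives

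$$\frac{c_0}{q!}E\Delta^q\le C\big(\|m_\alpha\|_w+|\theta-\theta_0|+\varepsilon E\Delta^q\big).$$

Together with (A.11), this gives for small $\varepsilon$

$$|\theta-\theta_0|+E\Delta^q\le C\|m_\alpha\|_w.$$

By (A.10), $|R(g,\alpha)|\le C\varepsilon\|m_\alpha\|_w$, so $g$ is a gradient.

Since $3\varsigma/4>d/2$, Sobolev embedding and interpolation give $\|\Delta\|_\infty\le C\|\Delta\|_{W_2^{3\varsigma/4}}\le C\|\Delta\|_2^{1/4}$ on $\mathcal H$. Hence $\varepsilon\le C\|m_\alpha\|_w^{1/(4q)}$ under (a). It follows that $\omega_g(r)\le Cr^{1/(4q)}$ and $\delta(r)\le Cr^{1/(8q)}$ for small $r$, so $M=\log n$ satisfies Assumption 3.2.

*Part (3)* follows from parts (1) and (2) and Theorem 4.1. *Q.E.D.*

**Proof of Proposition 6.1.** Put $S=1+X_1$. Let $f(u,v)$ be the density of $(e,v\bmod1)$, extended periodically in $v$. It equals $\Phi'(u)$ times a wrapped normal density with mean $\vartheta u$ and variance $1-\vartheta^2$. All its derivatives are bounded, and its $v$-marginal is bounded away from zero. Also $Y_2$ is uniform and independent of $(X_1,e,v)$. So Conditions 5.1(i)–(iii) hold, and

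$$T_jw(X)=S^{-j}\int_0^1\partial_u^{j-1}f(z,y-X_2)\,w(y)\,dy.$$

The kernels are smooth, so Condition 5.2 holds for all $k$. The convolution in $T_1$ has Fourier multipliers of modulus $\Phi'(z)\exp\{-2\pi^2(1-\vartheta^2)\ell^2\}$. Thus $T_1$ is injective and severely ill-posed.

*Identification.* Suppose $m_\alpha=0$, and put $\tau=\theta-\theta_0$. Integrating over $X_2$ gives

$$\int_0^1\Phi\big(z+\tau+\zeta\{\Delta(y)-\tau\}\big)\,dy=\gamma\quad\text{for }\zeta=1/S\in[1/2,1].$$

The left side is entire in $\zeta$, so the identity holds for all $\zeta$. At $\zeta=0$ it gives $\tau=0$. Its second derivative at zero then gives $\Phi''(z)\int\Delta^2=0$, so $\Delta=0$ if $\gamma\ne1/2$.

If $\gamma=1/2$ and $\vartheta=0$, then $m_\alpha$ is the convolution of a wrapped normal density with $\Phi(\Delta(\cdot)/S)-1/2$. Injectivity again gives $\Delta=0$. The cosines are complete, so Condition 5.1(iv) holds in both cases.

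*Projections.* We have $T_\theta=\Phi'(z)(1-S^{-1})$ and $T_j1=\Phi^{(j)}(z)S^{-j}$. For functions $g$ of $X_1$ alone, $T_j^*g=\Phi^{(j)}(z)E[gS^{-j}]$. It follows that $D_k$ is $\Phi'(z)$ times the residual from projecting the constant $1$ on the closed span of

$$\{S^{-j}:j\le k,\ \Phi^{(j)}(z)\ne0\}.$$

Indeed, that residual is annihilated by each $T_j^*$ with $j\le k$, and $T_\theta$ minus $\Phi'(z)$ times it lies in the closed span of the $T_j1$.

For $j=1,2,3,4$, $E[S^{-j}]$ equals $\ln2$, $1/2$, $3/8$ and $7/24$. The mean squared residual is $1-2(\ln2)^2$ for $k=1$. For $k=2$ and $\gamma\ne1/2$, it is $72\ln2-56(\ln2)^2-23>0$.

*Part (1).* Here $\Phi''(z)\neq0$, so $q=2$. Let $g^\circ$ be $\operatorname{sign}\Phi''(z)$ times the residual of $S^{-2}$ on $S^{-1}$. Then $T_1^*g^\circ=0$, and $T_2^*g^\circ$ is a positive constant. Both $g^\circ$ and $D_2$ are smooth functions of $x_1$. Their cosine coefficients are $O(\ell^{-2})$, so they lie in $\mathcal K$. Proposition 5.1(3) applies with $k=2$.

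*Part (2).* Here $F(u|W)=\Phi(u/S)$, so $q=\infty$, and $\Phi^{(j)}(0)\ne0$ for every odd $j$. By the Weierstrass theorem, the odd powers of $S^{-1}$ span a dense subspace of $L^2(P_{X_1})$. Hence $V_\infty=0$, and Proposition 5.1(1) applies. *Q.E.D.*
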